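# A COMBINATORIAL ALGORITHM FOR VALUED CONSTRAINT PROBLEMS OVER A FIXED TRACTABLE LANGUAGE

Claude

*Autonomous unpublished manuscript*

Let $\Gamma$ be a fixed finite set of cost functions on a finite domain. The *valued constraint satisfaction problem* asks for the minimum of a weighted sum of $m$ functions from $\Gamma$. The minimum 0-extension problem for a fixed metric is a special case. By a known dichotomy, the problem is either NP-hard or solvable by linear programming, combined with feasibility tests when infinite costs occur.

We show that linear programming can be avoided on the whole tractable side of this dichotomy. Our algorithm performs $O(m^7\log^2m)$ steps and $O(m^3\log m)$ feasibility tests. Outside the tests it stores $O(m)$ numbers, and it treats the costs only by additions, subtractions and comparisons. If all costs are finite, the tests are carried out by local propagation within the same time and space bounds. The main tool is a decomposition of the space of real functions on a finite algebra with an idempotent cyclic operation.

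## 1. Introduction

Let $\mu$ be a positive integer-valued metric on a finite set $T$ of terminals, and let $G=(V,E)$ be a graph with $V\supseteq T$ and capacities $c:E\to\mathbb Z_+$. The *minimum 0-extension problem* is:

(1.1) Find a map $x:V\to T$, identical on $T$, that minimizes $\sum(c(uv)\mu(x_u,x_v):uv\in E)$.

The metric $\mu$ is *minimizable* if this minimum always equals the minimum of $\sum c(uv)d(u,v)$ over all semimetrics $d$ on $V$ extending $\mu$. Karzanov [8] gave a combinatorial, weakly polynomial algorithm for the path metric of $K_{2,r}$. He asked for a strongly polynomial one, and for a combinatorial algorithm covering all minimizable metrics. Later Hirai [5] completed the classification begun in [9]: for a graph metric, (1.1) is polynomial if the graph is orientable and modular, and NP-hard otherwise. Hirai's algorithm uses linear programming.

We answer both questions for every fixed metric, and we do so in a much wider setting. Fix a finite set $D$ of *labels* and an integer $r$. A *language* $\Gamma$ is a set of functions $D^k\to\mathbb Z\cup\{\infty\}$, $1\le k\le r$. An *instance* consists of a set $V$ of variables and a set $E$ of $m\geq2$ *terms*. A term $e$ is a positive integer multiple of a member of $\Gamma$, applied to some of the variables. We regard it as a function $f_e$ on $D^{U_e}$, given by its table, where $U_e$ is the set of these variables. Every variable is assumed to occur in a term. The *valued constraint satisfaction problem* is:

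(1.2) Find a labelling $x\in D^V$ that minimizes $F(x):=\sum(f_e(x_e):e\in E)$, where $x_e$ is the restriction of $x$ to $U_e$.

Problem (1.1) is the case $\Gamma=\Gamma_\mu:=\{\mu\}\cup\{\mu(t,\cdot):t\in T\}$.

An operation $\varphi:D^n\to D$ is *idempotent* if $\varphi(a,\dots,a)=a$ for all $a$. It is *cyclic* if it is invariant under cyclic shifts of its arguments, and *symmetric* if it is invariant under all their permutations. Operations act on tuples componentwise. A *fractional polymorphism* of $\Gamma$ is a probability distribution $\omega$ on $n$-ary operations such that

$$\sum_{\varphi:\ \omega(\varphi)>0}\omega(\varphi)f(\varphi(z^1,\dots,z^n))\le\frac1n\sum_{i=1}^nf(z^i)\tag{1.3}$$

for all $f\in\Gamma$ and all tuples $z^1,\dots,z^n$. It is called idempotent, cyclic or symmetric if all operations in its support are so. We call $\Gamma$ *cyclic* if it has an idempotent cyclic fractional polymorphism of some arity $n\ge2$. We call $\Gamma$ *symmetric* if it has idempotent symmetric fractional polymorphisms of all arities.

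**Theorem 1.1** [11, 13, 21]. *Let $\Gamma$ be finite. There is a set $D'\subseteq D$ (a core) such that restricting the labels to $D'$ changes the optimum of no instance, and either (1.2) is NP-hard or the restriction of $\Gamma$ to $D'$ is cyclic. If all values of the functions in $\Gamma$ are finite, then "cyclic" can be replaced by "symmetric".*

(In the last assertion idempotence comes for free. On a core, the map $a\mapsto\varphi(a,\dots,a)$ is a permutation preserving all functions of the language, and one composes $\varphi$ with its inverse.)

Let $Z_e$ be the set of tuples on which $f_e$ is finite. The *basic relaxation* of (1.2) is:

(1.4) Find probability distributions $p_e$ on $Z_e$, $e\in E$, having equal marginals on each shared variable, that minimize $\sum_e\sum_z f_e(z)p_e(z)$.

Kolmogorov, Krokhin and Rolínek proved the following.

**Theorem 1.2** [10]. *Let $\Gamma$ be cyclic. Suppose that an instance has a labelling of finite cost, and that each tuple of each $Z_e$ extends to such a labelling. Then (1.2) and (1.4) have the same optimum.*

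Call a set of tuples *closed* if it is invariant under every operation in the support of every idempotent fractional polymorphism of $\Gamma$. Singletons are closed, and so are the sets $Z_e$ above. A *feasibility test* is the following task:

(1.5) Given closed sets $Z_e\subseteq D^{U_e}$, decide whether some labelling $x$ satisfies $x_e\in Z_e$ for all $e$.

For a cyclic language, (1.5) is solvable in polynomial time by the theorem of Bulatov [2] and Zhuk [22].

To state our result, call an integer *small* if its absolute value is bounded by a fixed polynomial in $m$. A *cost form* is a linear combination of the finite entries of the input tables with small integer coefficients. A *step* is an elementary operation on small integers, or an addition, subtraction or comparison of the values of two cost forms.

**Theorem 1.3.** *Let $\Gamma$ be a fixed cyclic language. Then (1.2) can be solved in $O(m^7\log^2m)$ steps and $O(m^3\log m)$ feasibility tests, storing $O(m)$ numbers outside the tests. If $\Gamma$ is symmetric, the same bounds on steps and storage hold with the tests included.*

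Besides the tests, the algorithm only finds connected components, consults tables of constant size, and changes the entries of an integer vector by $\pm1$. Linear programming duality enters the proof, but no LP solver is called and no matrix of unbounded size is inverted.

**Corollary 1.4.** *(i) For each fixed finite language with finite values, either (1.2) is NP-hard or it is solvable in $O(m^7\log^2m)$ steps, storing $O(m)$ numbers.*

*(ii) The same alternative holds for (1.1) with each fixed $\mu$. Every minimizable metric admits such an algorithm.*

The hidden constants depend on the language. In particular, unlike [8], we do not let the number of terminals grow. Nor do we claim to be faster than interior point methods.

As far as we know, combinatorial algorithms have been published only for special languages. The main ones are those that reduce to minimum cuts, to submodular minimization on distributive lattices [7, 18], or to bisubmodular minimization [4]. Iwata [6] showed that in the submodular case additions and comparisons suffice. For submodular functions on modular lattices, the recent algorithm of Mizutani [16], which works in the harder oracle model, uses the ellipsoid method.

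Our plan follows the variable-fixing idea of Tardos [19]: solve the problem roughly, discard some tuples, cancel the large costs, and repeat. The obstacle is that discarding tuples leads to a face of the feasible polytope of (1.4), and such faces can encode arbitrary linear programs [17]. We show that the faces given by *closed* sets of extendable tuples behave very differently. In suitable local coordinates, their equations merely say that certain coordinates are equal.

Section 2 proves the algebraic theorem behind this fact, and Section 3 applies it to (1.4). Sections 4 and 5 describe the algorithm. Section 6 gives a further consequence and some open questions.

## 2. Functions on a finite algebra

In this section an *algebra* is a finite nonempty set $A$ with an idempotent cyclic operation $\varphi$ of arity $n\ge2$. A *congruence* is an equivalence relation on $A$ preserved by $\varphi$. Congruences are ordered by inclusion, and the join $\alpha\vee\beta$ is the transitive closure of $\alpha\cup\beta$. A quotient $A/\theta$ is an algebra. By idempotence, each class of a congruence is an algebra as well.

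Let $L_\theta\subseteq\mathbb R^A$ be the space of functions constant on the classes of $\theta$. For an algebra $Q$, let $W(Q)$ be the space of functions on $Q$ that sum to zero over every class of every congruence other than equality. Equivalently, $W(Q)$ is the orthogonal complement of the sum of the spaces $L_\eta$ over these congruences $\eta$.

For a congruence $\theta$ of $A$, let $W_\theta\subseteq L_\theta$ be the pullback of $W(A/\theta)$. Then $W_\theta$ is a complement of $\sum(L_\eta:\eta>\theta)$ in $L_\theta$. For the full relation $\theta$, it consists of the constants.

**Theorem 2.1.** *For every algebra $A$, the space $\mathbb R^A$ is the direct sum of the spaces $W_\theta$ over all congruences $\theta$.*

The point is that the sum is direct. This fails for arbitrary partitions of a set. On three elements, the three two-block partitions and the constants would contribute four independent functions.

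We pass to the dual space $\mathcal M$ of signed measures on $A$, with the point masses $\delta_a$ as a basis. The annihilator $I_\alpha$ of $L_\alpha$ is the kernel of the push-forward to $A/\alpha$. It is spanned by the differences $\delta_a-\delta_b$ with $(a,b)\in\alpha$. Hence $I_{\alpha\vee\beta}=I_\alpha+I_\beta$.

A *polynomial* of $A$ is a map $\psi:A^k\to A$ composed from $\varphi$, coordinate projections and constants. We extend it multilinearly to $\mathcal M^k\to\mathcal M$. Since polynomials preserve congruences, $\psi(u_1,\dots,u_k)$ lies in $I_\alpha$ as soon as one of the $u_i$ does.

Let $K(\alpha_1,\dots,\alpha_k)$ be the span of all measures $\psi(u_1,\dots,u_k)$, where $\psi$ is a polynomial and $u_i\in I_{\alpha_i}$. For $k=0$ this is $\mathcal M$. We shall prove that, for all algebras and all congruences,

$$I_{\alpha_1}\cap\dots\cap I_{\alpha_k}=K(\alpha_1,\dots,\alpha_k).\tag{2.1}$$

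The inclusion $\supseteq$ has just been observed.

**Statement 2.2.** *Suppose that (2.1) holds for fewer than $k$ congruences. Let $\Theta$ be the set of joins of subfamilies of $\alpha_1,\dots,\alpha_k$, the empty join being equality. For $\theta\in\Theta$, let $P_\theta$ be any complement of $\sum(L_\eta:\eta\in\Theta,\ \eta>\theta)$ in $L_\theta$. Then $\mathbb R^A=\bigoplus_{\theta\in\Theta}P_\theta$. Moreover, $\mathcal M$ has a basis such that each $I_{\alpha_i}$ is spanned by a part of it.*

**Proof.** Let $j<k$, and let $\theta,\beta_1,\dots,\beta_j$ be congruences. By (2.1), the space $\bigcap_iI_{\theta\vee\beta_i}$ is spanned by measures $\psi(u_1,\dots,u_j)$ with $u_i\in I_\theta+I_{\beta_i}$. Expand such a measure multilinearly. The summands having an argument in $I_\theta$ lie in $I_\theta$, and the remaining summand lies in $\bigcap_iI_{\beta_i}$. Therefore $\bigcap_iI_{\theta\vee\beta_i}=I_\theta+\bigcap_iI_{\beta_i}$, the other inclusion being trivial. Taking annihilators, we obtain

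$$L_\theta\cap\sum_{i=1}^jL_{\beta_i}=\sum_{i=1}^jL_{\theta\vee\beta_i}.\tag{2.2}$$

Downward induction in $\Theta$ gives $L_\theta=\sum(P_\eta:\eta\in\Theta,\ \eta\ge\theta)$. In particular, the spaces $P_\eta$ span $\mathbb R^A$.

Suppose that $\sum_\eta w_\eta=0$ with $w_\eta\in P_\eta$ not all zero. Take a minimal $\theta$ with $w_\theta\ne0$. If $\theta$ is equality, all other $\eta$ exceed $\theta$, which contradicts the choice of $P_\theta$. Otherwise some $\alpha_i$ lies below $\theta$, so the set $B=\{i:\alpha_i\not\le\theta\}$ has fewer than $k$ elements. Each $\eta\ne\theta$ with $w_\eta\ne0$ satisfies $\eta\not\le\theta$, and hence lies above some $\alpha_i$ with $i\in B$. By (2.2),

$$w_\theta\in L_\theta\cap\sum_{i\in B}L_{\alpha_i}=\sum_{i\in B}L_{\theta\vee\alpha_i}.$$

This again contradicts the choice of $P_\theta$. So the sum is direct.

Finally, take the union of bases of the spaces $P_\theta$. Each $L_{\alpha_i}$ is spanned by a part of it, so the dual basis is as required. ∎

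**Lemma 2.3.** *Equality (2.1) holds for every $k$.*

**Proof.** We use induction on $k$. The cases $k=0,1$ are trivial, so let $k\ge2$. Write $I$ and $K$ for the two sides of (2.1).

Let $\beta=\alpha_1\vee\dots\vee\alpha_k$. The restriction of a measure in $I$ to a class of $\beta$ is again in $I$. Such a class is an algebra whose polynomials extend to polynomials of $A$, and on it the restrictions of the $\alpha_i$ have the full relation as their join. So we may assume that $\beta$ is full. Then $\sum_iI_{\alpha_i}$ is the space of measures of total mass zero.

Fix $o\in A$. From the basis in Statement 2.2 keep the vectors that lie in some $I_{\alpha_i}$, and add $\delta_o$. This gives a basis $\mathcal B$ of $\mathcal M$. Each $I_{\alpha_i}$ is spanned by a part of $\mathcal B$, and each member of $\mathcal B$ except $\delta_o$ lies in some $I_{\alpha_i}$.

Let $u\in I$. Consider its image under the diagonal map $A\to A^n$,

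$$\Delta u=\sum_{a\in A}u(a)\,\delta_a\otimes\dots\otimes\delta_a,$$

and expand it in the tensors $b_1\otimes\dots\otimes b_n$ with $b_s\in\mathcal B$. The push-forward of $\Delta u$ to $(A/\alpha_i)^n$ is zero. The kernel of this push-forward is spanned by the basis tensors with a factor in $I_{\alpha_i}$. Therefore

(2.3) each tensor occurring in $\Delta u$ has, for each $i$, a factor in $I_{\alpha_i}$.

In particular, $\delta_o\otimes\dots\otimes\delta_o$ does not occur. We divide the other tensors into two kinds.

(a) *Exactly one factor differs from $\delta_o$.* The terms of the expansion in which this factor is in position $s$ add up to $\delta_o\otimes\dots\otimes u\otimes\dots\otimes\delta_o$, with $u$ in position $s$. To see this, take the $s$th marginal. It sends $\Delta u$ to $u$, and it kills every tensor with a factor of mass zero in another position.

(b) *At least two factors differ from $\delta_o$.* By (2.3), we can assign to each $i$ a position $s(i)$ with $b_{s(i)}\in I_{\alpha_i}$. The assignment can be chosen nonconstant. Indeed, if it is constant, some factor in another position lies in some $I_{\alpha_i}$, and we move this $i$ there. Since $k\ge2$, the result is nonconstant.

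Now each set $B_s=\{i:s(i)=s\}$ has fewer than $k$ elements. By induction, $b_s\in K(\alpha_i:i\in B_s)$. The sets $B_s$ partition $\{1,\dots,k\}$, and substituting polynomials in disjoint sets of variables into $\varphi$ gives a polynomial in all $k$ variables. Hence $\varphi(b_1,\dots,b_n)\in K$.

Push the expansion forward along $\varphi$. By idempotence, $\Delta u$ is sent to $u$. By cyclicity, each of the $n$ sums in (a) is sent to $\pi(u)$, where $\pi(a)=\varphi(a,o,\dots,o)$. Thus

$$u-n\pi(u)\in K\qquad\text{for all }u\in I.$$

The polynomial $\pi$ maps $I$ into $I$ and $K$ into $K$, so it acts on $I/K$ as multiplication by $1/n$. But $\pi$ is a self-map of a finite set, whence $\pi^{2h}=\pi^h$ for some $h\ge1$. Since $n^{-2h}\ne n^{-h}$, we conclude that $I=K$. ∎

Theorem 2.1 follows by applying Statement 2.2 to the list of all congruences of $A$.

**Remark.** The end of this proof is modelled on the arguments of Taylor [20] and of Larose and Zádori [14], who showed how idempotent operations constrain, and in the finite case annihilate, homotopy groups.

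## 3. Removing the equations

From now on $\Gamma$ is a fixed cyclic language. We fix an idempotent cyclic fractional polymorphism and an operation $\varphi$ in its support.

A *system* is a family $Z=(Z_e:e\in E)$ of nonempty closed sets $Z_e\subseteq D^{U_e}$ on which the functions $f_e$ are finite. Its set of *solutions* is $S(Z)=\{x:x_e\in Z_e\text{ for all }e\}$. The system is *reduced* if each $Z_e$ is the projection of $S(Z)$. A system with solutions can be reduced by $O(m)$ feasibility tests, one for each tuple. The new sets are closed, being projections of a closed set.

Let $Z$ be reduced. Denote by $\tau(Z)$ the minimum of $F$ on $S(Z)$, and by $\sigma(Z)$ the difference between the maximum and the minimum. The *excess* of a tuple $z\in Z_e$ is

$$\operatorname{ex}(e,z)=\min\{F(x):x\in S(Z),\ x_e=z\}-\tau(Z).$$

Let $D_v$ be the projection of $S(Z)$ to the variable $v$. With the operation $\varphi$, the sets $S(Z)$, $Z_e$ and $D_v$ are algebras, and the projections between them are surjective homomorphisms.

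We form an auxiliary graph of size $O(m)$. Its nodes are the pairs $(e,\theta)$ and $(v,\eta)$, where $\theta$ and $\eta$ are congruences of $Z_e$ and $D_v$ other than the full relation. We join $(e,\theta)$ to $(v,\eta)$ if $v\in U_e$ and $\theta$ is the preimage of $\eta$. Such an edge carries an isomorphism $Z_e/\theta\to D_v/\eta$.

These isomorphisms commute with the surjections from $S(Z)$. Hence all nodes of one connected component define the same congruence of $S(Z)$, and their quotients are identified, consistently along all cycles, with a single algebra $Q$. In particular, different nodes of one term, or of one variable, lie in different components. A graph search finds the components and the identifications.

For each component take an integer basis of $W(Q)$ from a fixed table. Let $w_j$, $j\in J$, be the list of all these basis functions. Let $J_e$ and $J_v$ be the sets of indices whose component contains a node of $e$ and of $v$, respectively. Then $J_v\subseteq J_e$ for $v\in U_e$. We regard $w_j$ as a function on $S(Z)$, on $Z_e$ if $j\in J_e$, and on $D_v$ if $j\in J_v$. Theorem 2.1 gives:

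(3.1) the constant $1$ and the functions $w_j$, $j\in J_e$, form a basis of $\mathbb R^{Z_e}$; similarly for $J_v$ and $\mathbb R^{D_v}$.

Only finitely many such bases can arise. So there are positive integers $C$ and $q$, depending only on $\Gamma$, such that:

(3.2) $|Z_e|\le C$ and $|w_j|\le C$; the coefficients of a function $h$ in a basis (3.1) are at most $C\max|h|$ in absolute value, and they are multiples of $1/q$ if $h$ is integer-valued.

Note that $|J|\le\sum_e|J_e|\le Cm$. Multiplying all costs by $q$, we may assume that their coefficients are cost forms.

For $y\in\mathbb R^J$, let $p_e(y)$ be the unique signed measure of total mass $1$ on $Z_e$ for which the integral of $w_j$ equals $y_j$ for all $j\in J_e$. Its value at $z$ is

$$p_{e,z}(y)=b_{e,z,0}+\sum_{j\in J_e}b_{e,z,j}\,y_j,$$

where the $b$'s are the coefficients of the indicator function of $z$. Expanding each $f_e$ in its basis and collecting terms, we write

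$$\sum_{e}\sum_{z\in Z_e}f_e(z)p_{e,z}(y)=a_0+\sum_{j\in J}a_jy_j.\tag{3.3}$$

The numbers $a_0,a_j$ are cost forms with bounded coefficients, computable in $O(m)$ steps. Put $M(Z)=\max(|a_j|:j\in J)$, or $0$ if $J$ is empty.

A solution $x$ gives the integer vector $y(x)=(w_j(x))_{j\in J}$. For it $p_e(y(x))=\delta_{x_e}$, and (3.3) equals $F(x)$.

**Statement 3.1.** *The map $y\mapsto(p_e(y))_{e\in E}$ is a bijection from $\mathcal P=\{y:p_{e,z}(y)\ge0\text{ for all }e,z\}$ onto the feasible set of (1.4) for $Z$. The minimum of (3.3) on $\mathcal P$ is $\tau(Z)$.*

**Proof.** The marginal of $p_e(y)$ on $v\in U_e$ has mass $1$ and gives each $w_j$, $j\in J_v$, the integral $y_j$. By (3.1), it does not depend on $e$.

Conversely, let $(p_e)$ be feasible. Equality of marginals implies that the integral of $w_j$ is the same at adjacent nodes of its component. Call this common value $y_j$. Then $p_e=p_e(y)$ for all $e$, and $y$ is unique.

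For the last assertion, redefine $f_e$ as $\infty$ outside $Z_e$. Since $Z_e$ is closed, this preserves the cyclic fractional polymorphism. Since $Z$ is reduced, Theorem 1.2 applies. ∎

Thus all equations of (1.4) have disappeared. The next lemma shows that large costs have cancelled as far as possible, up to a polynomial factor.

**Lemma 3.2.** *Let $Z$ be reduced. There are numbers $g_{e,z}$ with $0\le g_{e,z}\le\operatorname{ex}(e,z)$ such that*

$$a_0+\sum_ja_jy_j-\tau(Z)=\sum_{e,z}g_{e,z}\,p_{e,z}(y)\qquad\text{for all }y\in\mathbb R^J.\tag{3.4}$$

*Moreover,*

$$\sigma(Z)\le m\max_{e,z}\operatorname{ex}(e,z),\tag{3.5}$$

$$\frac{M(Z)}{Cm}\le\sigma(Z)\le2C^2mM(Z).\tag{3.6}$$

**Proof.** Statement 3.1 and linear programming duality give (3.4) with $g\ge0$. Substituting $y=y(x)$, we get $F(x)-\tau(Z)=\sum_eg_{e,x_e}$ for each solution $x$. This implies $g_{e,z}\le\operatorname{ex}(e,z)$, and then (3.5).

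Comparing the coefficients of $y_j$ in (3.4) and using (3.2), we obtain $|a_j|\le Cm\max g\le Cm\,\sigma(Z)$. The upper bound in (3.6) follows from $|w_j|\le C$ and $|J|\le Cm$. ∎

## 4. Estimating the optimum by unit steps

The procedure of this section is a coordinate descent on a grid, applied to a standard quadratic penalty. It is polynomial because the multipliers in (3.4) are bounded by $\sigma(Z)$.

Its input is a reduced system $Z$, a number $u>0$, and an integer $R\ge2$ with $\sigma(Z)\le Ru$. First compute $\bar a_j=\lfloor a_j/u\rfloor$ for $j\in J$. By (3.6), $|\bar a_j|\le CmR$, so binary search can be used.

Put $N=R^2$. Let $Y$ be the set of vectors $y$ such that $Ny\in\mathbb Z^J$ and $|y_j|\le C$ for all $j$. Writing $s^-$ for $\max\{0,-s\}$, define

$$\Phi(y)=\sum_j\bar a_jy_j+N\sum_{e,z}\bigl(p_{e,z}(y)^-\bigr)^2.$$

This function is convex and continuously differentiable.

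A *sweep* scans the indices $j$ in turn. For each $j$ it changes $Ny_j$ by $-1$, $0$ or $+1$, staying in $Y$ and making $\Phi$ as small as possible. Let $d_j$ be the number of terms $e$ with $j\in J_e$. Handling $j$ takes $O(d_j)$ operations and $\sum_jd_j\le Cm$, so a sweep takes $O(m)$ operations. After multiplication by $q^2N$, all numbers involved are integers bounded by a polynomial in $m$ and $R$.

**Lemma 4.1.** *There is an integer constant $C_1$ with the following property. After $O(R^2\log(mR))$ sweeps starting from $y=0$, the number $\tilde\tau=a_0+u\Phi(y)$ satisfies $|\tilde\tau-\tau(Z)|\le C_1mu$.*

**Proof.** Put $\lambda=(\tau(Z)-a_0)/u$. Let $y^*=y(x^*)\in Y$, where $x^*$ minimizes $F$ on $S(Z)$. On $Y$, replacing $a_j/u$ by $\bar a_j$ changes the linear part by at most $C|J|\le C^2m$. Hence

$$\Phi(y^*)\le\lambda+C^2m.\tag{4.1}$$

In (3.4) we have $0\le g_{e,z}\le Ru$. Since $Ns^2-Rs\ge-1/4$ for all real $s$, every $y\in Y$ satisfies

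$$\Phi(y)\ge\lambda-C^2m+\sum_{e,z}\Bigl(N\bigl(p_{e,z}(y)^-\bigr)^2-R\,p_{e,z}(y)^-\Bigr)\ge\lambda-C^2m-\frac{Cm}4.\tag{4.2}$$

It remains to make $\gamma=\Phi(y)-\Phi(y^*)$ at most $O(m)$. Consider a sweep starting at $y$, and put

$$s_j=\max\{0,\ \partial_j\Phi(y)\operatorname{sign}(y_j-y^*_j)\}.$$

By convexity, $\gamma\le2C\sum_js_j$. We have

$$\partial_j\Phi=\bar a_j-2N\sum\bigl(b_{e,z,j}\,p_{e,z}^-:\ j\in J_e,\ z\in Z_e\bigr).$$

If each coordinate changes by at most $1/N$, then each $p_{e,z}$ changes by at most $C^2/N$. So $\partial_j\Phi$ changes by at most $2C^4d_j$.

If $s_j>0$, the move of $y_j$ towards $y^*_j$ is available when $j$ is scanned, and it decreases $\Phi$ by at least $(s_j-2C^4d_j)/N$. If $s_j=0$, leaving $y_j$ unchanged achieves the same bound. Therefore the sweep decreases $\gamma$ by at least

$$\frac1N\Bigl(\frac{\gamma}{2C}-2C^5m\Bigr)=\frac{\gamma-4C^6m}{2CN}.$$

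Initially $\gamma$ is bounded by a polynomial in $m$ and $R$, and it never increases. Hence $\gamma\le4C^6m+1$ after $O(N\log(mR))$ sweeps. Together with (4.1) and (4.2), this proves the lemma. ∎

## 5. Scaling and shrinking

We want to discard tuples of large excess while keeping the sets $Z_e$ closed. The next statement shows that taking the *closure*, the smallest closed superset, does not bring them back.

**Statement 5.1.** *There is an integer constant $C_0$ with the following property. If $Z$ is reduced and all tuples of a set $X\subseteq Z_e$ have excess at most $\gamma$, then all tuples in the closure of $X$ have excess at most $C_0\gamma$.*

**Proof.** There are finitely many non-closed subsets of $D^k$, $k\le r$. For each of them fix an idempotent fractional polymorphism $\omega$ and an operation $\psi$ in its support that does not preserve this subset. Let $\kappa\ge1$ be an integer upper bound for all the numbers $1/\omega(\psi)$.

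Suppose that $X$ is not closed. Take the corresponding $\omega$ and $\psi$, and tuples $z^1,\dots,z^h\in X$ with $z=\psi(z^1,\dots,z^h)\notin X$. Extend each $z^i$ to a solution $x^i$ with $F(x^i)\le\tau(Z)+\gamma$. Every operation in the support of $\omega$ maps $x^1,\dots,x^h$ to a solution, whose cost is at least $\tau(Z)$. Summing (1.3) over the terms, we obtain

$$\omega(\psi)\bigl(F(\psi(x^1,\dots,x^h))-\tau(Z)\bigr)\le\gamma.$$

So $\operatorname{ex}(e,z)\le\kappa\gamma$. Add $z$ to $X$ and repeat. The closure is reached after at most $|D|^r$ additions, so $C_0=\kappa^{|D|^r}$ suffices. ∎

The algorithm starts with the sets $Z_e$ of all tuples of finite cost, and stops at once if they admit no solution. Otherwise it proceeds in *stages*, each consisting of one or more *rounds*.

*Beginning of a stage.* Reduce $Z$ and compute $M=M(Z)$. If $M=0$, output any solution of $Z$, found by fixing the tuples one term at a time with $O(m)$ feasibility tests. Otherwise put $B=2C^2mM$ and start a round.

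*A round.* Put

$$\varepsilon=\frac B{8C_0m},\qquad u=\frac{\varepsilon}{C_1m},\qquad R=\frac Bu=8C_0C_1m^2.$$

1. For each $e$ and each $z\in Z_e$, replace $Z_e$ by $\{z\}$ in a copy of $Z$ and reduce this copy. Apply the procedure of Section 4 to it, with the above $u$ and $R$. Denote the resulting estimate by $\tilde\tau(e,z)$.
2. For each $e$, let $Z'_e$ be the closure of
$$X_e=\{z\in Z_e:\ \tilde\tau(e,z)\le\min_{z'\in Z_e}\tilde\tau(e,z')+2\varepsilon\}.$$
3. If $Z'\ne Z$, begin a new stage with $Z'$. Otherwise halve $B$ and start another round.

**Proof of Theorem 1.3.** We show that the following holds at the start of each round:

(5.1) $S(Z)$ contains all optimal labellings of the instance, and $\sigma(Z)\le B$.

The first property holds initially and is unaffected by reduction. The second holds in the first round of a stage, by (3.6).

Consider a round in which (5.1) holds. The solutions of each copy in step 1 form a subset of $S(Z)$, so its value of $\sigma$ is at most $B=Ru$. By Lemma 4.1,

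$$|\tilde\tau(e,z)-\tau(Z)-\operatorname{ex}(e,z)|\le\varepsilon.$$

Every $Z_e$ contains a tuple of excess zero. It follows that $X_e$ contains all tuples of excess zero, and only tuples of excess at most $4\varepsilon$. So $S(Z')$ retains all optimal labellings. By Statement 5.1, all tuples of $Z'_e\subseteq Z_e$ have excess at most $4C_0\varepsilon=B/(2m)$. If $Z'=Z$, then (3.5) gives $\sigma(Z)\le B/2$. This proves (5.1).

When $M=0$, the function $F$ is constant on $S(Z)$, by (3.6). Then $S(Z)$ is exactly the set of optimal labellings, and the output is correct.

Each stage but the last deletes a tuple, so there are $O(m)$ stages. Within a stage, $B$ starts at $2C^2mM$ and stays at least $\sigma(Z)\ge M/(Cm)$. So a stage has $O(\log m)$ rounds. A round treats $O(m)$ copies. Each of them takes $O(m)$ feasibility tests and $O(mR^2\log(mR))=O(m^5\log m)$ steps. This gives the stated totals.

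Next consider the arithmetic. The cost forms $a_0,a_j$ are always computed afresh from the input tables, so their coefficients do not accumulate. Each of $B$, $\varepsilon$, $u$ and $\tilde\tau(e,z)$ is a cost form divided by a small positive integer. After clearing denominators, the binary searches for $\bar a_j$ and the comparisons in step 2 are comparisons of cost forms. Multiplying a cost form by a small integer takes $O(\log m)$ additions, which does not affect the bound. The copies are treated one at a time, so $O(m)$ numbers are stored.

Finally, let $\Gamma$ be symmetric. The closed relations of arity at most $r$ form a finite family that contains all singletons and is preserved by idempotent symmetric operations of all arities. Such a family has bounded width [1], and therefore (1.5) is decided by *singleton arc consistency* [12]. This method repeatedly fixes one label of one variable, deletes unsupported labels and tuples, and discards the fixed label if some set becomes empty. A direct implementation takes $O(m^3)$ steps and $O(m)$ storage. All tests together then take $O(m^6\log m)$ steps. ∎

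**Proof of Corollary 1.4.** For (i), restrict the labels to a core and combine Theorems 1.1 and 1.3. The first assertion of (ii) is the case $\Gamma=\Gamma_\mu$.

Now let $\mu$ be minimizable, and take a feasible solution of (1.4) for an instance of $\Gamma_\mu$. Assign to each variable its marginal, and to each terminal $t$ the point mass $\delta_t$. The transportation distances between these distributions, with respect to $\mu$, form an extension of $\mu$. Its cost does not exceed the cost of the given solution. Hence (1.4) is exact for every instance of $\Gamma_\mu$.

By [11], a language for which (1.4) is always exact has symmetric fractional polymorphisms of all arities. Those of $\Gamma_\mu$ are idempotent, because $\mu(t,\cdot)$ vanishes only at $t$. So $\Gamma_\mu$ is symmetric, and Theorem 1.3 applies. ∎

## 6. Concluding remarks and open questions

The algorithm uses Theorem 2.1 only for algebras of bounded size. Applying it to the whole solution set gives a further consequence.

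**Statement 6.1.** *Fix a finite set $D\subset\mathbb Q$, an integer $d$, and finitely many relations on $D$ preserved by an idempotent cyclic operation of arity at least two. Given a system of constraints using these relations and a rational polynomial of degree at most $d$, one can decide in polynomial time whether the polynomial vanishes on all solutions.*

**Proof.** Let $S$ be the set of solutions. By [2, 22], we can compute in polynomial time its projections $S_U$ to all sets $U$ of at most $2d$ variables. We may assume $S\ne\emptyset$.

Each monomial is a function on some $S_U$ with $|U|\le d$. Decompose it according to Theorem 2.1. The component belonging to a congruence $\theta$ of $S_U$ pulls back to the space $W_{\theta'}$ of the algebra $S$, where $\theta'$ is the preimage of $\theta$. From $S_{U\cup U'}$ one reads off whether congruences of $S_U$ and $S_{U'}$ have the same preimage, and how their quotients correspond.

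Add up the components belonging to each congruence of $S$ that occurs. By Theorem 2.1 for $S$, the polynomial vanishes on $S$ if and only if all these sums are zero. ∎

This is the bounded-degree ideal membership problem for constraint languages. It was studied by Mastrolilli [15] for two labels, and by Bulatov and Rafiey [3] for several classes of operations.

Three questions are left open here. First, can (1.1) be solved in almost linear time for every fixed orientable modular graph? We have made no attempt to optimize the exponent in Theorem 1.3. Second, can the constants in our method be made polynomial in $|T|$ for such graphs? Third, the algorithm of [8] also produces an optimal integer multiflow when the capacities are inner Eulerian, whereas ours produces no optimal dual solution. Does the dual of (1.4) have optimal solutions with bounded denominators for every finite symmetric language with finite values?
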